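# Distinguishing synaptic plasticity from drift in stable spiking networks

Claude

*Autonomous unpublished manuscript*

**Adaptive analyses of spike trains show that functional links between neurons change over time. They leave open whether the spikes cause the changes (plasticity) or the links move for other reasons (drift). We determine what spikes reveal about this question in recurrent logistic networks of fixed size whose weights follow a smooth learning rule, with small rate η and bounded noise, near a stable equilibrium. Recordings much longer than 1/η and much shorter than 1/η² identify exactly one apparent rule. It equals the true rule plus a spurious Hebbian term, proportional to presynaptic activity times unpredicted postsynaptic activity. This yields a dichotomy. A rule that is Hebbian in this sense and satisfies an explicit matrix inequality cannot be told from drift in fewer than order 1/η² time bins. Every other rule is detected in the optimal order of 1/η bins, by a test that remains valid under arbitrary sufficiently slow drift and a bounded number of hidden neurons. If the variance of the weights is sensitive to a stimulus, the order 1/η² is exact when that stimulus is drawn independently in each bin, and falls to at most 1/η when it is randomized in blocks.**

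synaptic plasticity | functional network dynamics | identifiability | adaptive filtering | point processes

Receptive fields and functional links change within minutes during behavior, and point process adaptive filters can follow these changes (1–3). Using adaptive Granger causality (AGC), Sheikhattar et al. (1) found that a link from prefrontal to auditory cortex appeared together with a change in an auditory receptive field. The conjecture behind their analysis is that prefrontal activity *triggers* such changes. Their model treats the time course of the parameters as given, however, and they caution that an interpretation in terms of plasticity needs further experiments.

A second line of work fits learning rules to spike trains (4, 5). These methods recover rules in simulation, but three questions have remained open. First, which features of a rule are determined by the spikes when the weights also fluctuate spontaneously? Second, can a recording reject every slow change that is independent of activity, rather than only a static network? Third, how long must the recording be?

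There is reason for concern. Reinforcement and unobserved heterogeneity can produce the same counts (6). In linear Gaussian models, feedback from observations to the state can be traded against state noise (7, 8). Moreover, the filter that tracks a drifting synapse resembles a Hebbian rule (2, 9, 10). Spiking networks are nonlinear and non-Gaussian, so these facts do not settle whether their higher-order statistics remove the ambiguity, or at what cost.

In this paper, we address the three questions for stable networks with a small learning rate. We first find a complete invariant of the rule for recordings of intermediate length. We then characterize the rules that drift can imitate and give a test of optimal order for all others. Finally, we show how random stimulation exposes the imitable rules, and how strongly the required time depends on the stimulus design. All proofs are in the *SI Appendix*.

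> **Significance**
>
> A changing connection is often taken as evidence of learning. We prove, for a standard network model near equilibrium, that random drift of a connection leaves the same signature in spike trains as a Hebbian rule. The ambiguity persists far beyond the time needed to see that the connection is changing. We identify the forms of plasticity that escape it, give a test that certifies them, and describe a stimulation protocol that can resolve the remaining cases.

## Theory and Algorithms

**Preliminaries and Notations.** Let $n_t\in\{0,1\}^C$ be the spikes of $C$ neurons in bin $t$. Let $h_t=(n_{t-L},\dots,n_{t-1})$ be the history and $z_t=(h_t,n_t)$ the current *pattern*. Given the past and the weights $\theta_t\in\mathbb R^d$, the neurons fire independently with probabilities

$$\lambda_j(\theta_t,h_t)=\operatorname{logit}^{-1}\big(\mu_j(h_t)+\theta_t'x_j(h_t)\big).\tag{1}$$

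The functions $\mu_j$ and $x_j$ are arbitrary, provided that the vectors $x_j(h)$ span $\mathbb R^d$. Write $p_\theta(n\mid h)$ for the resulting law of $n_t$. Its score is

$$s(\theta,z)=\sum_j x_j(h)\big(n^{(j)}-\lambda_j(\theta,h)\big).\tag{2}$$

For a synaptic weight, this is presynaptic activity times unpredicted postsynaptic activity (11). We call it the *Hebbian term*.

Let $\pi_\theta$ be the stationary law of the pattern when the weights are frozen at $\theta$. The Poisson equation of this finite Markov chain decomposes any function of the pattern as

$$g(z)=\pi_\theta g+g^\sharp(z)+\psi(h)-\psi(h^+),\qquad \mathbb E_\theta[g^\sharp\mid h]=0,\tag{3}$$

where $h^+$ is the history following $z$. Both $g^\sharp$ and $\psi$ are linear in $g$ and smooth in $\theta$. The last two terms telescope over time, so $g^\sharp$ is the part of the fluctuation that accumulates.

A *plastic network* updates its weights by

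$$\theta_{t+1}=\theta_t+\eta F(\theta_t,z_t)+\eta Q^{1/2}\varepsilon_t.\tag{4}$$

The rule $F$ is smooth in $\theta$ and arbitrary in $z$, so it can contain pair, triplet, and heterosynaptic terms. The noise covariance is $Q\succeq0$, and the coordinates of the $\varepsilon_t$ are independent and uniform on $[-\sqrt3,\sqrt3]$.

Put $\bar F(\theta)=\pi_\theta F(\theta,\cdot)$ and $J(\theta)=\pi_\theta\nabla_\theta F(\theta,\cdot)$. The network is *stable* if there are an ellipsoid $\Theta$, an interior point $\theta^*$, and matrices $\Lambda_1,\Lambda_2\succ0$ such that:

- **(A1)** On the boundary of $\Theta$, every possible update $F+Q^{1/2}\varepsilon$ points strictly inward.
- **(A2)** $(\theta-\theta^*)'\Lambda_1\bar F(\theta)\le-|\theta-\theta^*|^2$ on $\Theta$.
- **(A3)** $\Lambda_2J(\theta)+J(\theta)'\Lambda_2\prec0$ on $\Theta$.

Adding a sufficiently strong linear weight decay makes any smooth rule stable. The coupling between neurons need not be weak.

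A start is *admissible* if $h_0$ is fixed, $\theta_0\in\Theta$, and $\|\theta_0-\theta^*\|_4\le c_0\sqrt\eta$, for a fixed and sufficiently large $c_0$. All statements concern sufficiently small $\eta$ and a fixed error level $\alpha\in(0,1/2)$. Implicit constants may depend on the networks, the drift class below, and $\alpha$, but never on $\eta$ or the recording length $T$.

**The Apparent Learning Rule.** From now on, $\pi$, $s$, $J$, and $F^\sharp$ without an argument $\theta$ are evaluated at $\theta^*$. Let $I=\pi(ss')\succ0$ and $\Gamma=-\nabla\bar F(\theta^*)$. The matrices $J$ and $-\Gamma$ are Hurwitz, meaning that their eigenvalues have negative real parts. By standard Riccati theory (12), the equation

$$J\Sigma+\Sigma J'+Q-\Sigma I\Sigma=0\tag{5}$$

has exactly one symmetric solution for which $A=J-\Sigma I$ is Hurwitz, and this solution satisfies $\Sigma\succeq0$. Define

$$G(z)=F^\sharp(z)+\Sigma s(z).\tag{6}$$

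The *apparent rule* consists of $\theta^*$ and the function $(\tau,z)\mapsto e^{A\tau}G(z)$. This function describes how a pattern shifts an observer's prediction of the weights $\tau/\eta$ bins later.

**Theorem 1.** *Consider two stable plastic networks with the same firing model (Eq. 1).*

*(i) If their apparent rules agree, they have admissible starts under which, for every $T$, the laws of their first $T$ spike vectors are at total variation distance $O(\eta\sqrt T)$.*

*(ii) If their apparent rules differ, a test based on $O(1/\eta)$ bins distinguishes them with both errors at most $\alpha$, uniformly over admissible starts.*

The ambiguity in part *i* affects every stable rule once the noise is nondegenerate.

**Corollary 1.** *Let $(F,Q)$ be stable with $Q\succ0$. For every sufficiently small symmetric matrix $E$, the network with rule $F(\theta,z)+Es(\theta,z)$ and noise covariance $Q+JE+EJ'-EIE$ is stable and has the same apparent rule.*

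Thus the Hebbian gain cannot be estimated consistently from $o(\eta^{-2})$ bins when $Q$ is unknown.

**Statistical Inference of Plasticity.** Our null hypothesis is much broader than Eq. 1. The *drift class* $\mathcal N$ consists of networks with the $C$ recorded neurons, a bounded number of hidden neurons, and a bounded history length. Their spikes are generated by arbitrary kernels $p_t(n\mid h)$ satisfying

$$p_t(n\mid h)\ge p_{\min},\qquad |p_{t+1}(n\mid h)-p_t(n\mid h)|\le\delta.$$

The sequence $(p_t)$ may be random, but it is drawn before the spikes. We first fix the two size bounds arbitrarily (allowing history length $L$), then a sufficiently small $p_{\min}>0$, and then a sufficiently small $\delta>0$. None depends on $\eta$. The drift may therefore be large, shared among neurons, and much faster than the plasticity.

The *detection time* $T_\eta$ is the least number of bins for which some test has error at most $\alpha$ under every member of $\mathcal N$ and under the plastic network from every admissible start.

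Call a stable network *masked* if

$$F^\sharp=Ks\ \text{ for a symmetric matrix }K,\qquad Q^\circ:=Q-JK-KJ'-KIK\succeq0.\tag{7}$$

For example, $F(\theta,z)=Ks(\theta,z)-\gamma(\theta-\theta^*)$ is stable and masked whenever $K\succ0$ and $\gamma>0$, even if $Q=0$.

**Theorem 2.** *Let a plastic network be stable.*

*(i) If it is not masked, then $T_\eta\asymp\eta^{-1}$, and Algorithm 1 attains this order.*

*(ii) If it is masked, then $T_\eta\gtrsim\eta^{-2}$. It has the same apparent rule as the activity-independent drift*

$$\theta_{t+1}=\theta_t-\eta\Gamma(\theta_t-\theta^*)+\eta(Q^\circ)^{1/2}\varepsilon_t.\tag{8}$$

The test rests on an asymmetry. Slow drift can only add variance to the noise of spiking, whereas feedback from spikes to weights can cancel part of that noise.

Let $f$ be a column of real functions forming an orthonormal basis of $\{g:\mathbb E_{\theta^*}[g\mid h]=0\}$ in $L^2(\pi)$. Write $s=Sf$ and $F^\sharp=Hf$, and set $R=(i\omega+\Gamma)^{-1}$. The limiting spectrum of $f(z_t)$ at frequency $\eta\omega$ is

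$$\Phi(\omega)=(\mathrm{Id}+S'RH)(\mathrm{Id}+S'RH)^*+S'RQR^*S.\tag{9}$$

A static network has spectrum $\mathrm{Id}$, which we call the noise floor.

**Proposition 1.** *A stable network is masked if and only if $\Phi(\omega)\succeq\mathrm{Id}$ for all real $\omega$.*

For a network that is not masked, we can therefore choose $\omega$ and a complex unit vector $v$ with deficit $D=1-v^*\Phi(\omega)v>0$.

> **Algorithm 1: Noise-Floor Test for Plasticity**
>
> **Input:** $T=MN$ bins of spikes, with $N$ a multiple of $2b$, and $f,\eta,\omega,v,D$.
>
> 1. Compute $y_t=e^{-i\omega\eta t}v^*f(z_t)$.
> 2. Sum $y_t$ over consecutive blocks of $N$ bins to obtain $Z_1,\dots,Z_M$. Set $P=T^{-1}\sum_k|Z_k|^2$.
> 3. Sum $y_t$ over consecutive blocks of $b$ bins to obtain $B_1,B_2,\dots$. Set $P_0=T^{-1}\sum_k|B_{2k-1}-B_{2k}|^2$.
>
> **Output:** Declare plasticity if $P-P_0<-D/2$.

**Resolving Masked Rules by Random Stimulation.** Suppose that one unit in Eq. 1 is a binary stimulus with $x_j=0$, which the experimenter turns on with probability $q\in(0,1)$. The drift kernels $p_t$ now govern only the other units and are independent of the experimenter's randomization.

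For a masked rule, $F(\theta^*,\cdot)$ equals $Ks$ plus a telescoping term, so $\theta^*$ remains the equilibrium as $q$ varies. The limiting stationary covariance $V$ of $(\theta_t-\theta^*)/\sqrt\eta$ solves

$$\Gamma V+V\Gamma'=KIK+Q,\tag{10}$$

where $\Gamma$ and $I$ depend on $q$.

**Theorem 3.** *Let a stable network be masked, and suppose that $\partial V/\partial q\ne0$.*

*(i) If the stimulus is drawn independently in each bin with probability $q$, then $T_\eta\asymp\eta^{-2}$.*

*(ii) There is a design for which $T_\eta=O(\eta^{-1})$. It uses probability $q$ except in a bounded number of windows, in each of which one fair coin sets the probability to $q+q_1$ or $q-q_1$, for a small fixed $q_1>0$.*

With an independent stimulus, Theorems 2 and 3 give the order of the detection time for every stable network except the masked ones with $\partial V/\partial q=0$.

**Summary of Advantages over Existing Work.**

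*i)* Refs. 4 and 5 estimate and compare specified plasticity models. Theorem 1 states what any such method can identify. Recent guarantees for nonstationary, partially observed networks (13) concern the presence of connections rather than the cause of their changes.

*ii)* The linear algebra behind Eq. 6 is the classical innovations representation (7), and Proposition 1 is a form of Kalman's return-difference condition (14). Our contribution is to show that this algebra governs the full law of recurrent spike trains up to a horizon of order $\eta^{-2}$, and that this horizon cannot be extended in general.

*iii)* Score-driven filters are known to approximate Bayesian ones (15, 16), and Wang (17) separated GARCH from its diffusion limit at the analogous horizon. To our knowledge, no earlier result classifies feedback rules by their minimax detection time against nonparametric drift.

*iv)* Variance below the noise floor is a familiar obstruction to a doubly stochastic description in photon counting (18). Here it is a complete criterion: if it fails, no test succeeds in $o(\eta^{-2})$ bins.

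Our proofs use Poisson-equation averaging (19) and adapt Picard's use of integration by parts to bound the error of an approximate filter (20).

## Applications

The following examples are analytical.

**A Single Hebbian Synapse.** A presynaptic unit fires independently with probability $q$. Let $x$ be its value in the previous bin. The postsynaptic spike $n$ has probability $\lambda_x=\operatorname{logit}^{-1}(\mu+\theta x)$. Consider

$$F=Kx(n-\lambda_1)-\gamma(\theta-\theta^*),\qquad \gamma>0,\quad K>-4\gamma/q.$$

This network is stable, with $Q^\circ=Q+2\gamma K+IK^2$. Its apparent Hebbian gain is

$$K+\Sigma=\frac{\sqrt{\gamma^2+IQ^\circ}-\gamma}{I}.$$

For given $\gamma$ and $\theta^*$, all synapses with the same $Q^\circ$ have the same apparent rule. When $Q^\circ>0$, they include a noiseless Hebbian synapse, a drifting synapse with $K=0$, and noisy anti-Hebbian synapses. A method that reliably reports Hebbian learning in the first case from $o(\eta^{-2})$ bins must also report it in the other two, for suitable admissible starts.

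Here $V=(IK^2+Q)/(2\gamma)$, and $I$ is proportional to $q$. If the experimenter drives the presynaptic unit, Theorem 3 applies to every masked synapse with $K\ne0$.

**A General Pair Rule.** In the same circuit, consider a stable rule $F=a_+xn+a_1x+a_2n+a_0-\gamma\theta$. Let $\xi$ be the current presynaptic value minus $q$. Eq. 3 gives

$$F^\sharp=(a_++a_2)s+a_2(1-x)(n-\lambda_0)+\big[a_+\lambda_1+a_1+a_2(\lambda_1-\lambda_0)\big]\xi.$$

The last two coefficients appear unchanged in $G$. If either is nonzero, plasticity is detectable in $O(1/\eta)$ bins. The coincidence coefficient $a_+$, however, appears as $a_++\Sigma$.

**Top-Down Control of a Receptive Field.** Suppose that a prefrontal neuron fires independently with probability $q$, and that its centered spikes $\xi$ adjust one auditory weight by $F=a\xi-\gamma(\theta-\theta^*)$, with $a\ne0$. On the span of $s$ and $\xi$,

$$\det\big(\Phi(\omega)-\mathrm{Id}\big)=-\frac{Ia^2q(1-q)}{\omega^2+\gamma^2}<0,$$

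whatever the value of $Q$. This version of the conjecture examined in ref. 1 can thus be tested in $O(1/\eta)$ bins. The test remains valid if the prefrontal rate and the auditory weight merely drift together.

## Discussion and Concluding Remarks

**Summary of the Contributions.** With forgetting factor $1-\eta$ per bin, an AGC analysis has an effective window of $1/\eta$ bins. A bounded number of such windows suffices to certify any stable rule that is not masked. A masked rule requires at least order $1/\eta$ windows under constant conditions. If its weight variance responds to a stimulus, block randomization restores a bounded number. A stimulus that is white in time is therefore quadratically less efficient for this purpose.

**Limitations of the Approach.**

*Scope of the model.* The results concern fluctuations about a stable equilibrium in a network of fixed size. We do not track how the constants grow with that size. The tests are tuned to the rule under examination, although their control of false alarms does not require that rule to be correct. For masked networks without a suitable stimulus, we prove only the lower bound.

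*Biological interpretation.* Rejecting the drift class is evidence for a slow dependence on past activity. It does not locate that dependence at a synapse, since slow intrinsic adaptation would also count. In Theorem 3, a lasting direct effect of the stimulus on the weights would count as well.

## SI Appendix

### 1. Averaging

Let $\mathcal F_t$ be generated by the start and by all spikes and noise before bin $t$. Put $u_t=\theta_t-\theta^*$ and $s_t=s(\theta_t,z_t)$. By A1, the weights stay in $\Theta$ and move by $O(\eta)$ per bin. For a function of patterns, $|g|$ is its maximum norm.

The telescoping term in Eq. 3 has mean zero under every stationary law. Hence $\pi_{\tilde\theta}g-\pi_\theta g=\pi_{\tilde\theta}g^\sharp$, and differentiation gives

$$\nabla_\theta\,\pi_\theta g=\pi_\theta\big(g^\sharp s(\theta,\cdot)'\big).\tag{S1}$$

The same formula holds for $q$, with its own score. In particular, $\Gamma=-J-HS'$. Also $I=SS'$.

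Suppose that $g_t$ is $\mathcal F_t$-measurable and uniformly bounded, with $\||g_t|\|_2\le a$ and $|g_{t+1}-g_t|\lesssim\eta$. Applying Eq. 3 at $\theta_t$ and summing the martingale and telescoping parts gives

$$\Big\|\sum_{t<T}\big(g_t(z_t)-\pi_{\theta_t}g_t\big)\Big\|_2\lesssim a\sqrt T+\eta T.\tag{S2}$$

**Lemma S1.** *Let an adapted sequence in a Euclidean space satisfy*

$$X_{t+1}=X_t+\eta\{g_t(z_t)+\zeta_t+r_t\},$$

*where $g_t$ is $\mathcal F_t$-measurable and $\mathbb E[\zeta_t\mid\mathcal F_t]=0$. Suppose that, for some $c>0$ and adapted $\rho_t,\nu_t\ge0$,*

$$\langle X_t,\pi_{\theta_t}g_t\rangle\le-c|X_t|^2+O(\nu_t|X_t|),\qquad |g_t|+|\zeta_t|\lesssim|X_t|+\rho_t,$$

$$|g_{t+1}-g_t|\lesssim\eta(1+|X_t|+\rho_t),\qquad |r_t|\lesssim\nu_t+\eta|X_t|.$$

*Then, for $p\in\{2,4\}$,*

$$\sup_t\|X_t\|_p\lesssim\|X_0\|_p+\sqrt\eta\sup_t\|\rho_t\|_p+\sup_t\|\nu_t\|_p+\eta.$$

*Proof.* Decompose $g_t$ by Eq. 3 at $\theta_t$. Set $\tilde X_t=X_t+\eta\psi_t(h_t)$ and $a_t=\sqrt\eta\rho_t+\nu_t+\eta$. The increment of $\tilde X_t$ is

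$$\Delta_t=\eta\{\pi_{\theta_t}g_t+g_t^\sharp(z_t)+\zeta_t+r_t+(\psi_{t+1}-\psi_t)(h_{t+1})\}.$$

The second and third terms in braces have conditional mean zero. The last two are $O(\eta|X_t|+a_t)$. Since $|\tilde X_t-X_t|\lesssim\eta(|X_t|+\rho_t)$, Young's inequality yields

$$\mathbb E[\langle\tilde X_t,\Delta_t\rangle\mid\mathcal F_t]\le-c'\eta|\tilde X_t|^2+O(\eta a_t^2),\qquad |\Delta_t|^2\lesssim\eta^2|\tilde X_t|^2+\eta a_t^2.$$

Now use $|x+\Delta|^p\le|x|^p+p|x|^{p-2}\langle x,\Delta\rangle+O(|x|^{p-2}|\Delta|^2+|\Delta|^p)$ and Young's inequality again. This gives

$$\mathbb E|\tilde X_{t+1}|^p\le(1-c''\eta)\mathbb E|\tilde X_t|^p+O(\eta\,\mathbb Ea_t^p).$$

Iteration proves the claim. ∎

By A2, the lemma applies to $X=u$ with $g_t=F(\theta_t,\cdot)$, $\rho=1$, and $\nu=0$. For admissible starts,

$$\sup_t\|u_t\|_4\lesssim\sqrt\eta.\tag{S3}$$

Whenever a Hurwitz matrix drives a recursion below, we use an inner product given by its Lyapunov equation.

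Let $\psi$ come from the decomposition of $F(\theta^*,\cdot)$, and put $\bar u_t=u_t+\eta\psi(h_t)$. Since $\bar F(\theta^*)=0$, Taylor expansion gives

$$\bar u_{t+1}=\bar u_t+\eta\{F^\sharp(z_t)+\nabla F(\theta^*,z_t)u_t+Q^{1/2}\varepsilon_t+O(|u_t|^2)\}.\tag{S4}$$

### 2. Proof of Theorem 1(i) and Corollary 1

Start from a fixed $h_0$ and from $u_0=\sqrt\eta\,\Sigma^{1/2}\varepsilon_{-1}$. Here $\varepsilon_{-1}$ has independent standard normal coordinates conditioned on $|x|\le\log(1/\eta)$. This start is admissible. Define

$$m_0=0,\qquad m_{t+1}=(\mathrm{Id}+\eta A)m_t+\eta G(z_t).$$

As a function of the spikes, $m_t$ involves only the functions $A^kG$, so it is determined by the apparent rule. It is uniformly bounded because $A$ is Hurwitz. Lemma S1 with $\rho=1$ and $\nu=|u|$ gives $\|m_t\|_4\lesssim\sqrt\eta$.

Let $\mathcal S_t$ be generated by the spikes before $t$. The main step is to prove

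$$\sup_t\big\|\mathbb E[u_t\mid\mathcal S_t]-m_t\big\|_2\lesssim\eta.\tag{S5}$$

*Step 1: A variable with posterior mean exactly zero.* Each noise coordinate satisfies $\mathbb E[\varepsilon g(\varepsilon)]=\mathbb E[k(\varepsilon)g'(\varepsilon)]$ for smooth $g$. For the uniform law, $k(x)=(3-x^2)/2$, which has mean one. For the truncated normal law, $k(x)=1-\exp\{(x^2-\log^2\eta)/2\}$, and $\|k-1\|_2=O(\eta)$. Let $k_t$ be the diagonal matrix of these values at $\varepsilon_t$.

Hold the spike path fixed. The weights and the likelihood $\mathcal L_t=\prod_{r<t}p_{\theta_r}(n_r\mid h_r)$ are then smooth functions of the noise. Define columns of differential operators $\mathcal D_t$ and vectors $w_t$ by

$$\mathcal D_0=\sqrt\eta\,\Sigma^{1/2}k_{-1}\nabla_{\varepsilon_{-1}},\qquad \mathcal D_{t+1}=(\mathrm{Id}+\eta A)\mathcal D_t+\eta Q^{1/2}k_t\nabla_{\varepsilon_t},$$

$$w_0=u_0,\qquad w_{t+1}=(\mathrm{Id}+\eta A)w_t+\eta Q^{1/2}\varepsilon_t.$$

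Integrating by parts in each noise coordinate shows that $\mathcal D_t\mathcal L_t$ and $w_t\mathcal L_t$ have the same integral under the noise law. By Bayes' formula,

$$\hat e_t:=w_t-\mathcal D_t\log\mathcal L_t\quad\text{satisfies}\quad\mathbb E[\hat e_t\mid\mathcal S_t]=0.$$

Put $\Sigma_t=\eta^{-1}\mathcal D_t\theta_t'$, an $\mathcal F_t$-measurable matrix. Since $\mathcal L_{t+1}$ does not involve $\varepsilon_t$, the chain rule gives

$$\hat e_{t+1}=(\mathrm{Id}+\eta A)(\hat e_t-\eta\Sigma_ts_t)+\eta Q^{1/2}\varepsilon_t,$$

$$\Sigma_{t+1}=(\mathrm{Id}+\eta A)\Sigma_t\big(\mathrm{Id}+\eta\nabla F(\theta_t,z_t)\big)'+\eta Q^{1/2}k_tQ^{1/2}.$$

*Step 2: $\Sigma_t$ stays near $\Sigma$.* Apply Lemma S1 to $X_t=\Sigma_t-\Sigma$, with

$$g_t(z)=A\Sigma_t+\Sigma_t\nabla F(\theta_t,z)'+Q,\quad \zeta_t=Q^{1/2}(k_t-\mathrm{Id})Q^{1/2},\quad r_t=\eta A\Sigma_t\nabla F(\theta_t,z_t)'.$$

Eq. 5 says that $A\Sigma+\Sigma J'+Q=0$. Therefore

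$$\pi_{\theta_t}g_t=AX_t+X_tJ(\theta_t)'+O(|u_t|).$$

Choose $\Lambda\succ0$ with $\Lambda A+A'\Lambda\prec0$. By A3, the required contraction holds in the inner product $\langle X,Y\rangle=\operatorname{tr}(\Lambda X\Lambda_2Y')$. Taking $\rho=1$ and $\nu=|u|+\eta$ gives $\|\Sigma_t-\Sigma\|_2\lesssim\sqrt\eta$.

*Step 3: $\hat e_t$ approximates the filtering error.* Let $I(h)=\mathbb E_{\theta^*}[ss'\mid h]$. By Eq. 2, $s(z_t)=s_t+I(h_t)u_t+O(|u_t|^2)$. Subtract the recursions for $m_t$ and $\hat e_t$ from Eq. S4. For $X_t=\bar u_t-m_t-\hat e_t$, this gives

$$X_{t+1}=X_t+\eta\big\{AX_t+\Delta(z_t)u_t+[(\mathrm{Id}+\eta A)\Sigma_t-\Sigma]s_t+O(|u_t|^2+\eta)\big\},$$

where $\Delta(z)=\nabla F(\theta^*,z)-\Sigma I(h)-A$.

We have $\pi\Delta=0$, so $(\pi_{\theta_t}\Delta)u_t=O(|u_t|^2)$. The term containing $s_t$ is a martingale difference, and $X_0=O(\eta)$. Lemma S1 applies with $\rho_t=|u_t|+|\Sigma_t-\Sigma|+\eta$ and $\nu_t=|u_t|^2+\eta$. It gives $\|X_t\|_2\lesssim\eta$. Conditioning on $\mathcal S_t$ proves Eq. S5.

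*Step 4: Comparison of the spike laws.* The conditional law of $n_t$ given $\mathcal S_t$ is $\mathbb E[p_{\theta_t}(\cdot\mid h_t)\mid\mathcal S_t]$. Expand it about $\theta^*+m_t$. By Eq. S5 and $\|u_t-m_t\|_4^2\lesssim\eta$, it differs from $p_{\theta^*+m_t}(\cdot\mid h_t)$ by $O(\eta)$ in $L^2$.

The latter probabilities are bounded below. The expected Kullback–Leibler divergence per bin is therefore $O(\eta^2)$. By the chain rule and Pinsker's inequality, the spike law is within $O(\eta\sqrt T)$ of the law generated with weights $\theta^*+m_t$. Networks with the same apparent rule share this reference law, which proves Theorem 1(i). ∎

For Corollary 1, adding $Es(\theta,z)$ leaves $\bar F$ unchanged, and A1 and A3 persist for small $E$. The new noise covariance is positive definite. The matrix $J$ becomes $J-EI$, and substitution shows that $\Sigma-E$ solves the new Eq. 5. Both $A$ and $G$ are unchanged. ∎

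### 3. The Slow-Time Limit and Proof of Theorem 1(ii)

For independent standard Brownian motions $W$ and $\tilde W$, consider

$$dU=-\Gamma U\,d\tau+H\,dW+Q^{1/2}d\tilde W,\qquad dY=S'U\,d\tau+dW.\tag{S6}$$

**Lemma S2.** *Take admissible starts for which $u_0/\sqrt\eta$ converges in law to $U(0)$. Let $\eta t\to\tau$ and $\eta t_k\to\tau_k$, and let $w$ be smooth. Then*

$$\frac{u_t}{\sqrt\eta}\Rightarrow U(\tau),\qquad \sqrt\eta\sum_{t_1\le r<t_2}w(\eta r)f(z_r)\Rightarrow\int_{\tau_1}^{\tau_2}w\,dY,$$

*jointly for any finite collection of such quantities.*

*Proof.* Let $\tilde f_t=f(z_t)-\mathbb E[f(z_t)\mid\mathcal F_t]$ and $S(h)=\mathbb E_{\theta^*}[sf'\mid h]$. Then

$$f(z_t)=\tilde f_t+S(h_t)'u_t+O(|u_t|^2).$$

The pairs $(\tilde f_t,\varepsilon_t)$ are bounded martingale differences. By Eqs. S2 and S3, $\eta$ times their conditional covariances, summed up to $\tau/\eta$, converges in probability to $\tau\,\mathrm{Id}$. The martingale functional central limit theorem (21, Theorem 7.1.4) shows that their rescaled partial sums converge to $(W,\tilde W)$, independently of the start.

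Define $\tilde u_0=u_0$ and $\tilde u_{t+1}=(\mathrm{Id}-\eta\Gamma)\tilde u_t+\eta(H\tilde f_t+Q^{1/2}\varepsilon_t)$. By Eq. S4, $X=\bar u-\tilde u$ satisfies

$$X_{t+1}=X_t+\eta\big\{-\Gamma X_t+[\nabla F(\theta^*,z_t)+HS(h_t)'+\Gamma]u_t+O(|u_t|^2+\eta)\big\}.$$

The bracket has $\pi$-mean zero. Lemma S1, with $\rho=|u|$ and $\nu=|u|^2+\eta$, gives $\|u_t-\tilde u_t\|_2\lesssim\eta$. By Eq. S2, replacing $S(h_r)$ by $S$ changes the rescaled weighted sums by $O(\sqrt\eta)$ in $L^2$. What remains is linear in the martingale partial sums and converges by summation by parts. ∎

The stationary spectrum of $dY$ in Eq. S6 is $\Phi$. Take $N\sim\tau_1/\eta$ in Algorithm 1. By Lemma S2, $P$ converges in law to the average of $M$ consecutive periodograms of $v^*dY$.

Because Eq. S6 is stable and linear, this average converges in probability to its stationary mean as $M\to\infty$. The convergence is uniform over starts with bounded second moment. That mean tends to $v^*\Phi(\omega)v$ as $\tau_1\to\infty$. Thus, for any $\epsilon>0$, we may choose $\tau_1$ and then any sufficiently large $M$ so that

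$$\mathbb P\big(|P-v^*\Phi(\omega)v|>\epsilon\big)\le\alpha/2\tag{S7}$$

for small $\eta$. Uniformity over admissible starts follows by tightness and passage to subsequences.

*Proof of Theorem 1(ii).* If the equilibria differ, so do the stationary pattern laws, because the $x_j(h)$ span $\mathbb R^d$. Pattern frequencies then separate the networks, by Eqs. S2 and S3.

Suppose that the equilibria agree. By Eq. S7, it suffices to show that $\Phi$ determines the apparent rule. Put $\hat H=H+\Sigma S$, so that $G=\hat Hf$ and $A=-\Gamma-\hat HS'$. The rational matrix

$$\Psi(p)=\mathrm{Id}+S'(p+\Gamma)^{-1}\hat H\quad\text{has inverse}\quad\mathrm{Id}-S'(p-A)^{-1}\hat H.$$

Direct expansion and Eq. 5 give

$$\Psi(i\omega)\Psi(i\omega)^*-(\mathrm{Id}+S'RH)(\mathrm{Id}+S'RH)^*=S'R(\Sigma I\Sigma-J\Sigma-\Sigma J')R^*S=S'RQR^*S.$$

Hence $\Phi=\Psi\Psi^*$. If two networks share $\Phi$, then

$$\Psi_2(p)^{-1}\Psi_1(p)=\Psi_2(-p)'\,[\Psi_1(-p)']^{-1}.$$

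The left side has no poles in the closed right half-plane, and the right side has none in the closed left half-plane. Both tend to $\mathrm{Id}$ at infinity, so $\Psi_1=\Psi_2$ by Liouville's theorem. Since $S'$ is injective, the networks share $(p-A)^{-1}\hat H$, which is the Laplace transform of $e^{A\tau}\hat H$. ∎

### 4. Proofs of Proposition 1 and Theorem 2

*Proposition 1.* Expanding Eq. 9 gives

$$\Phi-\mathrm{Id}=S'RH+H'R^*S+S'R(HH'+Q)R^*S.$$

Suppose that this matrix is positive semidefinite. Its quadratic form vanishes at every $w\in\ker S$. Therefore $0=(\Phi-\mathrm{Id})w=S'RHw$, and so $Hw=0$. It follows that $H=KS$ for some real matrix $K$.

For any $H$ of this form,

$$\Phi-\mathrm{Id}=S'R\big[i\omega(K'-K)+K\Gamma'+\Gamma K'+KIK'+Q\big]R^*S.$$

The map $R^*S$ is onto, so positivity for all $\omega$ is equivalent to positivity of the bracket for all $\omega$. Letting $\omega\to\pm\infty$ forces $K=K'$. Since $\Gamma=-J-KI$, the bracket then equals $Q^\circ$. This proves both directions. ∎

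*Theorem 2(ii).* Eq. 8 defines a stable network, with a large $\Lambda_1$-ellipsoid serving as $\Theta$. Its Jacobian is $-\Gamma=J+KI$, and its rule has no spike-dependent part. Eqs. 5 and 7 give

$$-\Gamma(\Sigma+K)-(\Sigma+K)\Gamma'+Q^\circ-(\Sigma+K)I(\Sigma+K)=0,\qquad -\Gamma-(\Sigma+K)I=A.$$

Thus $\Sigma+K$ is its stabilizing Riccati solution, and its apparent rule is $e^{A\tau}(\Sigma+K)s=e^{A\tau}G$.

Its weights are bounded, move by $O(\eta)$ per bin, and can be drawn before the spikes. It therefore belongs to $\mathcal N$. A test with both errors at most $\alpha$ requires total variation at least $1-2\alpha$, so Theorem 1(i) gives $T\gtrsim\eta^{-2}$. ∎

*Theorem 2(i), lower bound.* The static network at $\theta^*$ belongs to $\mathcal N$. By convexity and Eq. S3, the divergence of the plastic spike law from it is $O(\sum_{t<T}\mathbb E|u_t|^2)=O(\eta T)$. Hence $T_\eta\gtrsim1/\eta$.

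*False alarms of Algorithm 1.* Condition on the kernels of a member of $\mathcal N$. The bound $p_t\ge p_{\min}$ implies that the chain forgets its state at a uniform exponential rate. We use three consequences.

- Bounded functions of patterns separated by $r$ bins have covariance $O(e^{-cr})$ times the product of their maximum norms.
- A sum of $N$ bounded pattern functions has variance $O(N)$ and fourth central moment $O(N^2)$.
- Comparing the chain with its shift by one bin gives $|\mathbb Ey_{t+1}-\mathbb Ey_t|\lesssim\delta+\eta+e^{-ct}$.

By the first fact, $\sum_k\operatorname{Var}Z_k$ and $\sum_k\operatorname{Var}(B_{2k-1}-B_{2k})$ both equal $\sum_k\operatorname{Var}B_k+O(T/b)$. By the third,

$$T^{-1}\sum_k|\mathbb E(B_{2k-1}-B_{2k})|^2\lesssim b^3(\delta+\eta)^2+b^4/T.$$

Put $\beta=T^{-1}\sum_k|\mathbb EZ_k|^2$, which may be large. Choosing $b$ large and then $\delta$ small, we obtain for small $\eta$

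$$\mathbb E(P-P_0)\ge\beta-D/4.$$

Expand $P$ in the centered sums $Z_k-\mathbb EZ_k$. By the first fact, the linear part has variance $O(NT^{-2}\sum_k|\mathbb EZ_k|^2)=O(\beta/M)$. The quadratic part has variance $O(1/M)$: use the fourth moment bound for equal or adjacent blocks, and exponential decay for the rest. Also $\operatorname{Var}P_0=O(b^3/T)$. Chebyshev's inequality gives

$$\mathbb P(P-P_0<-D/2)\lesssim\frac{(1+\beta)/M+b^3/T}{(\beta+D/4)^2}.$$

This is at most $\alpha$ for a sufficiently large fixed $M$ and small $\eta$, uniformly in $\beta$ and hence over $\mathcal N$.

*Power of Algorithm 1.* Under the plastic network, expand the squares in $P_0$. The diagonal terms average to $1+o_{\mathbb P}(1)$, by Eq. S2. Since $\mathbb E[y_t\mid\mathcal F_t]=O(|u_t|)$, the cross terms contribute $O_{\mathbb P}(b\sqrt\eta+b/\sqrt T)$. Thus $P_0\to1$ in probability. Eq. S7 with $\epsilon=D/4$ gives power at least $1-\alpha$, with $T=MN=O(1/\eta)$. ∎

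### 5. Proof of Theorem 3

The drift in Eq. 8 is independent of the stimulus, so the lower bound in part *i* follows as in Theorem 2(ii). We prove the upper bounds.

Let a dot denote $\partial/\partial q$. Differentiating Eq. 10 gives

$$\Omega:=K\dot IK-\dot\Gamma V-V\dot\Gamma'=\Gamma\dot V+\dot V\Gamma'\ne0,$$

since $-\Gamma$ is Hurwitz and $\dot V\ne0$. Fix a vector $a$ with $a'\Omega a\ne0$.

Divide the recording into $M$ epochs. Each begins with $\lfloor\tau_0/\eta\rfloor$ waiting bins. These are followed by a stimulation window, a gap, and a readout window, each of $N=\lfloor\kappa/\eta\rfloor$ bins. Let $\xi_t$ be the stimulus minus $q$, and set

$$\Xi=\sum_{\text{stimulation}}\xi_t,\qquad \varphi=\cos\Big(\frac{\sqrt\eta}{\kappa}\,a'I^{-1}\sum_{\text{readout}}s(z_t)\Big).$$

Measure slow time $\sigma\in[0,\kappa]$ from the start of the stimulation window. In the limit of Eq. S6, the mean of $\varphi$ given $U(\sigma)=u$ is

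$$\varphi_\sigma(u)=c_\sigma\cos(a_\sigma'u),\qquad a_\sigma=\kappa^{-1}\int_{2\kappa}^{3\kappa}e^{-\Gamma'(\tau-\sigma)}a\,d\tau,$$

where $c_\sigma>0$ is continuous. Since $a_\sigma=a+O(\kappa)$, we can fix $\kappa$ so that $a_\sigma'\Omega a_\sigma$ has a constant nonzero sign.

The next lemma computes the effect of a single stimulus bin on the readout.

**Lemma S3.** *Let the stimulus be independent across bins, let $\ell=\lceil\log^2\eta\rceil$, and let bin $t$ lie at slow time $\sigma$ in a stimulation window. Uniformly over bins and epochs,*

$$\mathbb E[\xi_t\varphi\mid\mathcal F_{t-\ell}]=\eta q(1-q)\,(\mathcal A\varphi_\sigma)(u_{t-\ell}/\sqrt\eta)+o(\eta)\quad\text{in }L^1,$$

*where $\mathcal Ag(u)=-(\dot\Gamma u)'\nabla g(u)+\tfrac12\operatorname{tr}\big(K\dot IK\nabla^2g(u)\big)$.*

*Proof.* Put $r=t+3\ell$ and $\bar\varphi(\theta,h)=\mathbb E[\varphi\mid\theta_r=\theta,\,h_r=h]$.

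*Regularity.* Fix the subsequent spikes and noise. Over $O(1/\eta)$ bins, Gronwall's inequality bounds the first three derivatives of later weights with respect to $\theta_r$. The gradient of the log-likelihood of these spikes is thus a martingale with bounded increments, and has $L^3$ norm $O(\eta^{-1/2})$. The second and third derivatives of the log-likelihood are $O(1/\eta)$. Differentiating the likelihood, and using $|\varphi|\le1$, gives

$$|\nabla^k\bar\varphi|\lesssim\eta^{-k/2},\qquad k=1,2,3.\tag{S8}$$

Over $O(\ell)$ bins, the weights move by $O(\eta\ell)$. The joint law of spikes and noise is then within total variation $O(\eta\ell^2)$ of the law with frozen weights. The frozen chain forgets its history over $\ell$ bins, up to an error smaller than every power of $\eta$. Running $\ell$ bins forward and applying Eq. S8 at that later time gives

$$|\bar\varphi(\theta,h)-\bar\varphi(\theta,\tilde h)|\lesssim\sqrt\eta\,\ell.\tag{S9}$$

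*Freezing the weights.* Condition on $\mathcal F_{t-\ell}$, write $\theta=\theta_{t-\ell}$ and $u=\theta-\theta^*$, and fix a history $h^\circ$. Since $\xi_t$ has mean zero, the required expectation is that of

$$\xi_t\{\bar\varphi(\theta_r,h_r)-\bar\varphi(\theta,h^\circ)\}.$$

The braces are $O(\sqrt\eta\ell)$ by Eqs. S8 and S9. Expand them to second order in $\theta_r-\theta$. Next replace that increment by

$$\eta\sum_{j=t-\ell}^{r-1}\big\{F(\theta,z_j)+Q^{1/2}\varepsilon_j\big\}.$$

Finally, replace the law of the spikes by the frozen law. Each operation changes the expectation by $O(\eta^{3/2}\ell^3)$.

Let $F_j^\sharp$ be the value at $z_j$ of the martingale part of $F(\theta,\cdot)$ under $\pi_\theta$. By Eq. 3, the frozen increment is $\eta\sum_jF_j^\sharp$, plus independent noise, plus a function of $h_r$ of size $O(\eta\ell)$. After the noise is integrated out, each term in the expansion is a product of $\xi_t$, at most two factors $F_j^\sharp$, and a function of $h_r$.

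*Evaluating the terms.* The times of these factors cut $[t,r]$ into at most three intervals, one of which has length at least $\ell$. The expectation factorizes across that interval with negligible error. The earlier factor is the mean of a product of martingale differences. It vanishes unless its latest time occurs at least twice. The chain is stationary from time $t$ onward, again up to negligible error. Three cases remain.

1. The linear Taylor term contributes at $j=t$. By Eq. S1 for the parameter $q$,
$$\mathbb E[\xi_tF_t^\sharp]=q(1-q)\,\partial_q\bar F(\theta)=-q(1-q)\dot\Gamma u+O(|u|^2).$$

2. In the quadratic term, the repeated latest time may be $t$. Such moments are $O(|u|)$, because at $\theta^*$ the function $F^\sharp=Ks$ does not involve the current stimulus. Their total contribution is $O(\eta\ell^2|u|)$.

3. In the quadratic term, both factors may occur at the same $j>t$. By Eqs. 3 and S1,
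$$\sum_{j>t}\mathbb E[\xi_tF_j^\sharp F_j^{\sharp\prime}]=q(1-q)K\dot IK+O(|u|).$$

The conditional expectation therefore equals

$$q(1-q)\Big\{-\eta(\dot\Gamma u)'\,\pi_\theta\nabla\bar\varphi+\tfrac{\eta^2}{2}\operatorname{tr}\big(K\dot IK\,\pi_\theta\nabla^2\bar\varphi\big)\Big\}+O\big(\eta^{3/2}\ell^3+\eta\ell^2|u|+\sqrt\eta|u|^2\big).$$

By Eq. S3, the remainder is $o(\eta)$ in $L^1$.

By Lemma S2, the function $x\mapsto\bar\varphi(\theta^*+\sqrt\eta x,h)$ converges to $\varphi_\sigma$ locally uniformly, and uniformly in $\sigma$ and $h$. Its first three derivatives are bounded by Eq. S8, so its first two derivatives converge as well. Eq. S3 supplies uniform integrability. ∎

*Proof of part (i).* For $U\sim N(0,V)$, Gaussian integration by parts gives

$$\mathbb E\,\mathcal A\varphi_\sigma(U)=-\tfrac12c_\sigma e^{-a_\sigma'Va_\sigma/2}\,a_\sigma'\Omega a_\sigma.$$

Hence $g:=q(1-q)\int_0^\kappa\mathbb E\,\mathcal A\varphi_\sigma(U)\,d\sigma$ is nonzero.

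Let $g_k$ be the conditional mean of $\Xi\varphi$ at the start of epoch $k$. Sum Lemma S3 over the stimulation window and apply Lemma S2 to the waiting period. The limit process approaches $N(0,V)$ as $\tau_0$ grows, so Eq. S3 gives

$$\lim_{\tau_0\to\infty}\ \limsup_{\eta\to0}\ \sup_k\mathbb E|g_k-g|=0.$$

Let $\hat g$ be the average of $\Xi\varphi$ over the $M$ epochs. Since $\mathbb E\,\Xi^2\le N$, martingale orthogonality yields

$$\mathbb E|\hat g-g|\le\sqrt{N/M}+\sup_k\mathbb E|g_k-g|.$$

Under any drift, condition on its kernels. Then $\Xi$ has conditional mean zero at the start of the epoch, and the gap gives $|g_k|\lesssim Ne^{-cN}$. Thus $\mathbb E|\hat g|\le\sqrt{N/M}+o(1)$.

Declare plasticity if $|\hat g|>|g|/2$. By Markov's inequality, both errors are at most $\alpha$ when $\tau_0$ and $M/N$ are large constants. The recording then has $O(\eta^{-2})$ bins.

*Proof of part (ii).* In each epoch, draw a fair sign $\chi$ and use probability $q+\chi q_1$ during the stimulation window. Replace $\Xi$ by $\chi$ in the statistic.

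Changing $q$ by $q_1$ changes $\bar F$ by $O(q_1|\theta-\theta^*|)$. For small $q_1$, stability therefore persists, and Lemma S2 applies on each segment.

Start the limit process from $N(0,V)$ at the beginning of the stimulation window. At the end of the window it is centered Gaussian. The derivative of its covariance with respect to the stimulus probability is

$$\int_0^\kappa e^{-\Gamma\sigma}\,\Omega\,e^{-\Gamma'\sigma}\,d\sigma.$$

The quadratic form of this matrix at $a_\kappa$ equals $\int_0^\kappa a_\sigma'\Omega a_\sigma\,d\sigma\ne0$. For a small fixed $q_1$, the limiting mean $g$ of $\chi\varphi$ is thus nonzero. Under drift, its conditional mean is $O(e^{-cN})$.

Since $|\chi\varphi|\le1$, the martingale error is now at most $M^{-1/2}$. First choose a large constant $M$. Applying Lemma S1 on successive segments bounds $\|u_t\|_4/\sqrt\eta$ by a constant that may depend on $M$ but not on $\tau_0$. We can therefore choose $\tau_0$ large and conclude as in part *i*, using $O(1/\eta)$ bins. ∎
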